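# NESTED $k$-CARDINALITY TREES OF AT MOST AVERAGE WEIGHT: A CYCLE LEMMA FOR FRACTIONALLY HAMILTONIAN GRAPHS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We ask when a node-weighted graph must contain a tree with $k$ edges whose nodes carry at most their proportional share of the total weight. On a Hamiltonian graph, the classical cycle lemma gives nested trees of this kind for all $k$ at once. We prove the same, for arbitrary real node weights, on every graph whose subtour elimination polytope is nonempty. The trees can be found in polynomial time. For edge weights and connected subgraphs with $k$ edges we obtain a characterization: a connected graph has the analogous property if and only if all its bridges are pendant. We also give consequences for the $k$-CARD TREE polytope.

## 1 Introduction

Throughout, $G=(V,E)$ is a connected graph with $n\ge 2$ nodes and $m$ edges. Parallel edges are allowed and loops are not. We write $f(A)$ for the sum of a vector $f$ over a set $A$, and $\delta(S)$ for the set of edges with exactly one end in $S\subseteq V$.

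Following Fischetti, Hamacher, Jörnsten and Maffioli [1992], we call a subtree of $G$ with $k$ edges a *$k$-cardinality tree*, and a connected subgraph with $k$ edges a *$k$-cardinality subgraph*. Their problem $k$-CARD TREE asks for a lightest $k$-cardinality tree, with weights on the edges or on the nodes.

Their node version comes from oil-field leasing. A company must hand back a connected part of a field, of prescribed area, and wants this part to have little value. They study how to find the best part. We ask what the company can be sure of before it knows any values: can it always return a share of the value that is no larger than the share of the area? That is, for which graphs does every $w:V\to\mathbb R$ admit a $k$-cardinality tree $T$ with

$$w(V(T))\le \frac{k+1}{n}\,w(V)\ ? \tag{1.1}$$

If the field is returned in stages, one wants nested trees $T_0\subset T_1\subset\dots\subset T_{n-1}$, where $T_k$ has $k$ edges and satisfies (1.1).

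An ordering of a node set is *connected* if each node after the first is adjacent to an earlier one. It is *good* if it is connected and every initial segment has weight at most $0$. We say that $G$ has the *cycle property* if $V$ has a good ordering whenever $w(V)=0$. Subtracting the mean from $w$ shows that this is equivalent to the existence of the nested trees for every $w$.

That a cycle has this property is the cycle lemma of Dvoretzky and Motzkin [1947], also known as the gasoline puzzle (Lovász [1979], Problem 3.21). Hence Hamiltonian graphs have it. Some assumption is needed, since a path with weights $-1,2,-1$ violates (1.1) for $k=1$.

We show that the linear relaxation of Hamiltonicity is enough. Let

$$Q(G):=\{x\in\mathbb R^E_+ : x(\delta(S))\ge 2\ \text{ for all } \emptyset\ne S\subsetneq V\}.$$

The points of $Q(G)$ with $x(\delta(v))=2$ for all $v$ form the *subtour elimination polytope*. If it is nonempty, $G$ is *fractionally Hamiltonian* (Scheinerman and Ullman [1997]). Our main result is that **every fractionally Hamiltonian graph has the cycle property**.

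This class contains every $r$-regular $r$-edge-connected graph, by taking $x\equiv 2/r$. In particular it contains all 3-connected cubic graphs, whose longest cycles may have only $o(n)$ nodes (Bondy and Simonovits [1980]). It also contains all 2-tough graphs on at least three nodes (Chen and Tang [2026], building on Wang [2026]).

The best earlier route to nested trees that we know goes through a tour. For nonnegative weights, one rounds a point of $Q(G)$ to a closed walk and applies the cycle lemma to the walk. This loses the integrality gap of the subtour relaxation, for which the known upper bound is slightly below $3/2$ (Wolsey [1980], Karlin, Klein and Oveis Gharan [2022]). The gap is at least $4/3$, whereas we obtain the factor $1$.

For edge weights and one $k$ at a time, the factor $1$ can be extracted from the analysis of Garg [2005], as we record in Theorem 5.2. That method uses a different multiplier for each $k$ and gives no nesting. Nor does it directly handle node weights, since spreading a node weight over the incident edges undercharges the leaves.

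Connected subgraphs of average weight, and uniform covers by them, were studied in a continuous setting by Javaheri [2009], in particular for Eulerian graphs and for sizes up to the girth. Partitions of the edge set into connected subgraphs of prescribed size were studied by Jünger, Reinelt and Pulleyblank [1985]. Connected orderings appear in search theory as expanding searches (Alpern and Lidbetter [2013]).

Section 2 analyzes a moat-growing procedure. Section 3 proves the main theorem, in a form that applies to every connected graph. Section 4 treats edge weights. Section 5 draws the polyhedral consequences and shows the limits of the node result.

## 2 Growing a Tree through Moats

In this section we are given lengths $\ell\in\mathbb R_+^E$, supplies $b\in\mathbb R_+^V$, and a point $x\in Q(G)$ with

$$\sum_{e\in E}\ell_e x_e\le b(V). \tag{2.1}$$

Suppose we hold a node set $H$ and a *capital* $K\ge0$. A *step* chooses an edge $\{u,v\}$ with $u\in H$, $v\notin H$ and $\ell_{uv}\le K$. It adds $v$ to $H$ and replaces $K$ by $K-\ell_{uv}+b_v$. A *growth* is a sequence of steps. To *arrive at $u$ with capital $K$* means to receive the node $u$ while holding $K$, before $b_u$ is added. A growth stays legal if the initial capital is increased, and the surplus is carried to the end.

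Let $z\ge 0$ be indexed by the nonempty proper subsets of $V$. The *load* of an edge $e$ is $\sum_{S:\,e\in\delta(S)}z_S$, and $e$ is *tight* if its load equals $\ell_e$. If no load exceeds the corresponding length, then

$$2\sum_S z_S\le\sum_S z_S\,x(\delta(S))\le\sum_e \ell_e x_e. \tag{2.2}$$

We construct such a $z$ by the prize-collecting procedure of Goemans and Williamson [1995], in the unrooted form of Johnson, Minkoff and Phillips [2000]. It maintains a partition of $V$ into *live* and *dead* classes. At time $0$ the classes are the singletons, all live, and $z=0$. Put

$$\rho(C):=b(C)-2\sum_{S\subseteq C}z_S .$$

While there are at least two classes and some class is live, apply the first applicable rule below.

1. If a tight edge joins a live class to another class, merge the two into one live class.
2. If a live class $C$ has $\rho(C)=0$, declare it dead.
3. Let time run, raising $z_C$ at unit rate for every live class $C$, until rule 1 or 2 applies.

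No load ever exceeds its length, and $\rho(C)\ge0$ for every class $C$.

**Lemma 2.1** *The procedure ends with the single live class $V$.*

**Proof** Otherwise it ends with two or more classes, all dead, so that $2\sum_S z_S=b(V)$. The last action was to declare some class $C$ dead. Rule 1 did not apply at that moment, so no edge of $\delta(C)$ is tight. We can therefore raise $z_C$ a little without overloading an edge. This contradicts (2.1) and (2.2). $\square$

A *cluster* is a set that was a class at some time. A *dead cluster* is one that was declared dead, and it keeps this name after being merged into a larger cluster. The *age* $t(C)$ is the time at which $C$ died or, if it never died, was merged into a larger cluster. We let $t(V)$ be the final time and $z_V:=0$. A cluster contained in $C$ has age at most $t(C)$.

From now on $z$ has its final value. For a cluster $C$ and $v\in C$, define

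$$r_C(v):=\sum_{S:\ v\in S\subseteq C}z_S,\qquad g_C(v):=t(C)-r_C(v),\qquad W(C):=\rho(C)+2t(C).$$

Then $0\le g_C(v)\le t(C)$. Moreover $W(C)\ge 2t(C)$, with equality if $C$ is dead. A singleton $\{v\}$ has $g=0$ and $W=b_v$.

Every other cluster is a union $C=A\cup B$, formed along a tight edge $\{p,q\}$ with $p\in A$ and $q\in B$, where $A$ was live. Write $t:=t(A)$ and $s:=t(B)$. Then $s\le t$, with equality if $B$ is not dead. Since $z_C=t(C)-t$ and $\ell_{pq}=r_A(p)+r_B(q)$, we have

$$g_C=g_A \text{ on } A,\qquad g_C=g_B+t-s \text{ on } B, \tag{2.3}$$

$$W(C)=W(A)+W(B)-2s, \tag{2.4}$$

$$\ell_{pq}=t+s-g_A(p)-g_B(q). \tag{2.5}$$

We define the *trunks* of a cluster recursively. A singleton is its own trunk. A trunk of $C=A\cup B$ is the union of a trunk of $A$ and a trunk of $B$. If $B$ is dead, a trunk of $A$ alone is also a trunk of $C$. By induction,

$$\text{the complement in } C \text{ of a trunk of } C \text{ is a disjoint union of dead clusters.} \tag{2.6}$$

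Trunks are relatives of the pruned trees of Garg [2005] and the kernels of Breen, Mirka, Wang and Williamson [2023], who also select nodes by recursion over the merges. We need to control the capital at every step of such a recursion, from any point of entry.

**Lemma 2.2** *Let $C$ be a cluster.*

(i) *If we arrive at any $u\in C$ with capital $g_C(u)$, we can grow inside $C$ from $u$ to a trunk of $C$, ending with capital at least $W(C)$.*

(ii) *If we hold a trunk of $C$ and capital $K\ge 2t(C)$, then for any $v\in C$ we can grow inside $C$ to a trunk containing $v$, ending with capital at least $K-g_C(v)$.*

**Proof** Both statements are clear for singletons. Let $C=A\cup B$ be as above, and assume both for $A$ and for $B$.

We first describe how to *cross* from $A$ to $B$. Suppose we hold a trunk of $A$, no node of $B$, and capital $K\ge 2t$. By (ii) for $A$ we reach $p$ with capital at least $K-g_A(p)$. By (2.5) we can pay for $\{p,q\}$ and arrive at $q$ with capital at least

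$$K-t-s+g_B(q)\ \ge\ g_B(q).$$

By (i) for $B$ we then add a trunk of $B$. We now hold a trunk of $C$ and capital at least $K-t-s+W(B)$.

In the same way we can cross from $B$ to $A$. This requires only $K\ge t+s$, because $t+s\ge 2s$. It ends with capital at least $K-t-s+W(A)$.

To prove (i) we distinguish two cases.

*Case 1 - $u\in A$.* By (2.3) and (i) for $A$, we obtain a trunk of $A$ and capital at least $W(A)\ge 2t$. If $B$ is dead, this is a trunk of $C$, and $W(C)=W(A)$ by (2.4). Otherwise $s=t$, and crossing to $B$ leaves at least $W(A)-2t+W(B)=W(C)$.

*Case 2 - $u\in B$.* By (2.3) and (i) for $B$, we obtain a trunk of $B$ and capital at least $W(B)+t-s\ge t+s$. Crossing to $A$ leaves at least $W(B)-2s+W(A)=W(C)$.

To prove (ii), note that $K\ge 2t\ge 2s$. If $v\in A$, or if $v\in B$ and our trunk meets $B$, apply (ii) to the part containing $v$ and use (2.3).

In the remaining case $v\in B$ and our trunk misses $B$. Then $B$ is dead, so $W(B)=2s$. Crossing to $B$ leaves at least $K-t+s\ge 2s$. By (ii) for $B$ we reach $v$ with capital at least $K-t+s-g_B(v)=K-g_C(v)$. $\square$

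## 3 The Node Version of $k$-CARD TREE

Let $w:V\to\mathbb R$. Write $w=a-b$, where $a_v:=\max\{w_v,0\}$ and $b_v:=\max\{-w_v,0\}$. A node with $a_v>0$ is called *costly*. We use the supplies $b$ and the lengths

$$\ell_{uv}:=\tfrac12(a_u+a_v).$$

For $H\subseteq V$, the lengths $\ell^H$ are defined in the same way after replacing $a_v$ by $0$ for all $v\in H$. They express that a node is paid for only once.

The next lemma turns growths into orderings. A costly leaf has been paid for only in half, so we postpone it.

**Lemma 3.1** *Let $H\neq\emptyset$ have a good ordering. Suppose that a growth with lengths $\ell^H$ starts from $H$ with capital $-w(H)$ and ends at $H^+$ with capital $K^+$. Then the ordering extends to a good ordering of a set $H'\subseteq H^+$ such that $-w(H')\ge K^+$ and all nodes of $H^+\setminus H'$ are costly.*

**Proof** When the growth takes a step from $u$ to $v$, first append $u$ to the ordering if it is not yet listed. Then append $v$ if it is not costly. The node from which an appended node was reached is already listed, so the ordering stays connected.

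Each listed costly node outside $H$ is an end of at least two edges used so far, counting the current one. The total $a$-value of these nodes is therefore at most the total $\ell^H$-length of those edges. Also, each node with positive supply is listed as soon as it is reached.

Hence, once $u$ is listed, minus the weight of the list is at least the capital before the step less $\ell^H_{uv}$, which is nonnegative. At the end of the step it is at least the new capital. Both claims follow. $\square$

**Theorem 3.2** *Let $x\in Q(G)$ and $d_v:=\frac12x(\delta(v))$. If*

$$\sum_{v\in V}d_v a_v\le b(V), \tag{3.1}$$

*then $V$ has a good ordering. It can be found from $G$ and $w$ alone with polynomially many arithmetic operations.*

**Proof** We have $d_v\ge1$ for all $v$, and $\sum_e\ell_ex_e=\sum_v d_va_v$. So (2.1) holds. We run the procedure of Section 2 once and keep its clusters for the whole proof. A costly node has no supply and only edges of positive length, so it is a dead singleton of age $0$.

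Call a nonempty set $H$ *safe* if it has a good ordering and $V\setminus H$ can be partitioned into a family $\mathcal D$ of dead clusters with

$$-w(H)\ge 2t(D)\quad\text{for all } D\in\mathcal D .$$

We construct a safe set and enlarge it until no supply is left outside.

(a) *A first safe set.* Descend from $V$, always passing from $A\cup B$ to the live part $A$, until a singleton $\{u\}$ is reached. Then $g_V(u)=0$ by (2.3). Since $\{u\}$ is not dead, $u$ is not costly. Thus $\{u\}$ has a good ordering, $-w_u=b_u$, and $\ell^{\{u\}}=\ell$.

By Lemma 2.2(i) we grow from $u$ to a trunk of $V$, ending with capital at least $W(V)\ge2t(V)$. Apply Lemma 3.1. By (2.6), and because the omitted costly nodes are dead singletons, the resulting set is safe.

(b) *Reduced lengths.* Let $H$ be safe, with family $\mathcal D$. Put $K:=-w(H)$ and let $s$ be the largest age in $\mathcal D$, so that $K\ge 2s$. In parts (b) to (d) we assume that $\mathcal D\neq\emptyset$ and $s>0$.

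Let $z'$ be the restriction of $z$ to the clusters contained in members of $\mathcal D$. These members are dead, so $2\sum_S z'_S=b(V\setminus H)$. Let $\bar\ell_e$ be $\ell^H_e$ minus the load of $e$ under $z'$. Then $\bar\ell_e\ge0$, except possibly for $e\in\delta(H)$. By the cut constraints, (3.1), and $d\ge1$,

$$\sum_e\bar\ell_ex_e\ \le\ \sum_{v\notin H}d_va_v-b(V\setminus H)\ \le\ b(H)-\sum_{v\in H}d_va_v\ \le\ K. \tag{3.2}$$

Let $G^*$ arise from $G$ by shrinking $H$ and each member of $\mathcal D$ to a single node and deleting loops. Put $r(v):=r_D(v)$ for $v\in D\in\mathcal D$, and $r(v):=0$ for $v\in H$. Every edge $\{u,v\}$ of $G$ that survives in $G^*$ satisfies

$$\ell^H_{uv}=\bar\ell_{uv}+r(u)+r(v). \tag{3.3}$$

(c) *A path.* We claim that $G^*$ has a simple path $H=D_0,D_1,\dots,D_j$ with $j\ge1$ such that

$$t(D_j)>0,\qquad K-\tau_i\ge s\ \ (1\le i\le j),\qquad K-\tau_j+t(D_j)\ge2s, \tag{3.4}$$

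where $\tau_i$ is the $\bar\ell$-length of its first $i$ edges.

*Case 1 - some edge has $\bar\ell_e<0$.* It joins $H$ to a node $v$ of some $D_1\in\mathcal D$, and $t(D_1)\ge r(v)>0$ by (3.3). This one edge is a suitable path, since $K-\tau_1>K\ge2s$.

*Case 2 - $\bar\ell\ge0$.* Take an $\bar\ell$-shortest path in $G^*$ from $H$ to a member of $\mathcal D$ of age $s$, and let $\tau$ be its length. For $0\le\theta<\tau$, let $S_\theta\subsetneq V$ be the union of the nodes of $G^*$ at distance at most $\theta$ from $H$. An edge $e$ lies in $\delta(S_\theta)$ only for $\theta$ in an interval of length at most $\bar\ell_e$. So by (3.2),

$$2\tau\le\int_0^\tau x(\delta(S_\theta))\,d\theta\le\sum_e\bar\ell_ex_e\le K .$$

Together with $K\ge2s$ this gives $K\ge\tau+s$, and (3.4) follows.

(d) *Growing along the path.* We grow from $H$ with capital $K$ and lengths $\ell^H$. Inside members of $\mathcal D$ these lengths equal $\ell$, so Lemma 2.2 applies there.

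Let $\{u_i,v_i\}$ be the $i$-th edge of the path, with $u_i\in D_{i-1}$ and $v_i\in D_i$. Suppose that we hold $u_i$, no node of $D_i,\dots,D_j$, and capital at least $K-\tau_{i-1}+r(u_i)$. This is true for $i=1$, with $\tau_0=0$. By (3.3), paying for the edge leaves at least

$$K-\tau_i-r(v_i)=\big[K-\tau_i-t(D_i)\big]+g_{D_i}(v_i).$$

The bracket is nonnegative by (3.4), so the step is legal. As $W(D_i)=2t(D_i)$, Lemma 2.2(i) gives a trunk of $D_i$ and capital at least

$$K-\tau_i+t(D_i)\ \ge\ 2t(D_i).$$

If $i<j$, Lemma 2.2(ii) then takes us to $u_{i+1}$ with capital at least

$$K-\tau_i+t(D_i)-g_{D_i}(u_{i+1})=K-\tau_i+r(u_{i+1}),$$

and we continue. For $i=j$ we stop, with capital at least $2s$ by (3.4).

Let $H'$ be the set given by Lemma 3.1. Its complement is partitioned into the members of $\mathcal D$ off the path, dead clusters inside $D_1,\dots,D_j$ by (2.6), and costly singletons. All of these have age at most $s$, and $-w(H')\ge2s$. So $H'$ is safe.

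The growth inside $D_j$ raised the capital by at least $W(D_j)-g_{D_j}(v_j)\ge t(D_j)>0$. It therefore reached a node of positive supply, and this node lies in $H'$. Thus $H'$ is strictly larger than $H$.

(e) *The end.* After fewer than $n$ rounds, $\mathcal D$ has no member of positive age. Then $z'=0$, so $b(V\setminus H)=0$. Append the remaining nodes in any connected order. Their weights are nonnegative, so each new initial segment has weight at most $w(V)$. This is at most $0$ by (3.1).

The point $x$ was used only in the analysis. The procedure of Section 2 has $O(n)$ events, and each round needs at most one shortest path computation. The recursion of Lemma 2.2 has depth at most $n$ and branches only at a crossing, which adds a new node. The number of operations is therefore polynomial. $\square$

The answer to the question of the introduction follows.

**Theorem 3.3** *Every fractionally Hamiltonian graph has the cycle property. For every $w:V\to\mathbb R$ it contains nested trees $T_0\subset\dots\subset T_{n-1}$, computable in polynomial time, such that $T_k$ has $k$ edges and satisfies (1.1).*

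**Proof** Choose $x$ with $d\equiv1$. Then (3.1) holds with equality for the weights $w_v-w(V)/n$. Take a good ordering for these weights, and join each node after the first to an earlier neighbour. $\square$

Constant weights show that (1.1) cannot be improved. On an arbitrary graph, the total weight is replaced by the value of the node-weighted subtour relaxation.

**Theorem 3.4** *Let $G$ be any connected graph, $w\in\mathbb R_+^V$, and $x\in Q(G)$. There are nested trees $T_0\subset\dots\subset T_{n-1}$, where $T_k$ has $k$ edges, with*

$$w(V(T_k))\le\frac{k+1}{n}\sum_{v\in V}w_v\,\frac{x(\delta(v))}{2}.$$

**Proof** Let $\mu:=\frac1n\sum_vd_vw_v$. Since $d_v\ge1$, $w_v\ge0$ and $\mu\ge0$, both $d_v(w_v-\mu)$ and $w_v-\mu$ are at most $d_vw_v-\mu$. Use the first bound when $w_v>\mu$ and the second otherwise. Summing over $v$ gives (3.1) for the weights $w_v-\mu$, and we conclude as before. $\square$

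The counting form of the cycle lemma carries over as a lower bound.

**Corollary 3.5** *Let $G$ be fractionally Hamiltonian, and let its nodes carry integers $p_v\le1$ with sum $h\ge1$. Then at least $h$ different nodes begin a connected ordering of $V$ in which all partial sums of $p$ are positive.*

**Proof** Theorem 3.3, applied to $-p$, gives an ordering whose $i$-th partial sum is at least $ih/n>0$. Its first node has value $1$. Lower this value to $0$, and repeat while the total is positive. Each new ordering starts at a new node, and its partial sums are also positive for the original $p$. $\square$

## 4 Edge-Weighted Subgraphs and Trees

For $k$-cardinality subgraphs we can say exactly which graphs behave like a cycle. A bridge is *pendant* if one of its ends has degree one.

**Theorem 4.1** *For a connected graph $G$ the following are equivalent.*

(a) *Every bridge of $G$ is pendant.*

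(b) *For every $w:E\to\mathbb R$ there is an ordering of $E$ in which, for all $1\le k\le m$, the first $k$ edges form a connected subgraph of weight at most $\frac km w(E)$.*

(c) *For all $1\le k\le m$, the vector with every entry $k/m$ is a convex combination of characteristic vectors of edge sets of $k$-cardinality subgraphs.*

**Proof** The case $m=1$ is trivial, so let $m\ge2$.

Assume (a), and let $V'$ be the set of nodes of degree at least two. The subgraph induced by $V'$ is connected and has no bridge, and every edge of $G$ has an end in $V'$.

Form a graph $G'$ on the node set $V'\cup E$ by joining each $e\in E$ to its ends in $V'$. If $e$ has only one such end, use two parallel edges. Then $G'$ is 2-edge-connected, so $x\equiv1$ lies in $Q(G')$, and $d_e=1$ for all $e\in E$.

Give the node $e$ the weight $w_e-w(E)/m$, and give the nodes of $V'$ weight $0$. Condition (3.1) holds with equality, so $G'$ has a good ordering. The members of $E$ in a connected node set of $G'$ form a connected subgraph of $G$. Hence the restriction of the ordering to $E$ proves (b).

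If (c) fails for some $k$, a separating hyperplane gives weights under which every $k$-cardinality subgraph is heavier than $\frac kmw(E)$. So (b) implies (c).

Finally, a bridge that is not pendant belongs to every $(m-1)$-cardinality subgraph. Its coordinate is then $1$ in every convex combination, and not $(m-1)/m$. So (c) implies (a). $\square$

By (c), every 2-edge-connected graph has, for every $k$, a fractional partition of its edges into $k$-cardinality subgraphs. Integral partitions, even with one smaller part allowed, can already fail to exist for $k=4$ (Jünger, Reinelt and Pulleyblank [1985]).

For trees we obtain the following bound.

**Theorem 4.2** *Let $G$ be 2-edge-connected and $w\in\mathbb R_+^E$. There are nested trees $T_1\subset\dots\subset T_{n-1}$, where $T_k$ has $k$ edges, with $w(E(T_k))\le\frac kn\,w(E)$.*

**Proof** Use the graph $G'$ of the previous proof, where now $V'=V$. Give each $e\in E$ the weight $w_e$ and each $v\in V$ the weight $-w(E)/n$. Again (3.1) holds. Let $v_0,\dots,v_{n-1}$ be the nodes of $V$ as they appear in a good ordering.

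For $k\ge1$, the node $v_k$ has an earlier neighbour $e_k\in E$. The segment before $v_k$ is connected and contains both $v_0$ and $e_k$, so it contains the other end of $e_k$. Thus $e_1,\dots,e_k$ form a tree $T_k$ on $v_0,\dots,v_k$.

The same segment has weight at most $0$, contains $e_1,\dots,e_k$, and contains exactly $k$ nodes of $V$. This gives the bound. $\square$

In an arbitrary connected graph, Theorem 4.2 may be applied to any 2-edge-connected spanning multigraph formed from its edges. The cycle lemma alone would require this multigraph to be a closed walk.

## 5 Uniform Points of the $k$-CARD TREE Polytope

For $1\le k\le n-1$, let $P_k\subseteq\mathbb R^E\times\mathbb R^V$ be the convex hull of the characteristic vectors $(x,y)$ of the edges and nodes of the $k$-cardinality trees of $G$. For complete $G$, this is the polytope whose facets were studied by Fischetti et al. [1992].

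**Theorem 5.1** *If $G$ is fractionally Hamiltonian, then every $P_k$ contains a point with $y_v=(k+1)/n$ for all $v\in V$.*

**Proof** Otherwise a hyperplane separates this vector from the projection of $P_k$ onto $\mathbb R^V$. It gives node weights for which no tree satisfies (1.1), contrary to Theorem 3.3. $\square$

Equivalently, the nodes of such a graph have a fractional partition into connected sets of any one prescribed size. This is a relaxation of the office layout problem of Fischetti et al., for offices of equal area.

The edge projection has a companion statement. For $k=n-1$ it is the familiar relation between the subtour elimination and spanning tree polytopes, which goes back to Held and Karp [1970]. We have not seen it stated for general $k$, but the substance of the proof is Garg's.

**Theorem 5.2** *If $x^*$ lies in the subtour elimination polytope of $G$, then every $P_k$ contains a point with $x=\frac kn x^*$.*

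**Proof** We use the following result of Garg [2005], in the form given by Lemma 2 and Theorem 2 of Breen et al. [2023]. Consider a connected graph with $n$ nodes and edge weights $c\ge0$, and let $1\le q\le n$. There are a number $\lambda\ge0$, a vector $z\ge0$ on the nonempty proper node sets, and a tree $T$ with $q$ nodes, such that all loads are at most $c$ and, with $Z:=\sum_Sz_S$,

$$Z\le\lambda n,\qquad c(E(T))\le2(\lambda q-\lambda n+Z).$$

The last bound equals $2\frac qnZ-2(1-\frac qn)(\lambda n-Z)$. By (2.2), it is at most $\frac qn\sum_ec_ex_e$ for every $x\ge 0$ satisfying the cut constraints.

Now attach $N-1$ new leaves to every node of $G$ by edges of weight $0$, and extend $x^*$ by the value $2$ on these edges. Apply the above to the new graph with $q=Nk+1$. The resulting tree contains at least $k+1$ nodes of $G$. Removing leaves gives a $k$-cardinality tree of $G$ of weight at most $\frac{Nk+1}{Nn}\sum_ec_ex^*_e$. There are finitely many trees, so letting $N\to\infty$ gives one of weight at most $\frac kn\sum_ec_ex^*_e$.

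Since $x^*(E)=n$, adding a constant to all weights changes both sides of this inequality equally. It therefore holds for weights of any sign, and the theorem follows by separation. $\square$

We next show how far the hypothesis of Theorems 3.3 and 5.1 could be weakened. A graph is *$\alpha$-tough* if $|S|\ge\alpha q$ whenever $G-S$ has $q\ge2$ components. The graphs in (iii) below are enlarged versions of examples of Chvátal [1973].

**Theorem 5.3**

(i) *Every 2-tough graph with $n\ge3$ has the cycle property.*

(ii) *Every graph with the cycle property is 1-tough.*

(iii) *For every $\alpha<3/2$ there are an $\alpha$-tough graph, node weights, and a value of $k$ for which no $k$-cardinality tree satisfies (1.1).*

**Proof** Chen and Tang [2026] prove that 2-tough graphs with $n\ge3$ are fractionally Hamiltonian. So (i) follows from Theorem 3.3.

For (ii), suppose that $G-S$ has $q>|S|\ge1$ components. Give weight $1$ to the nodes of $S$, weight $-|S|/q$ to one node in each component, and weight $0$ to the rest. The total is $0$. In a connected ordering, all nodes before the first node of $S$ lie in one component. The segment ending with that node has weight at least $1-|S|/q>0$, so no ordering is good.

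For (iii), let $p\ge1$ and $q:=2p+1$. Take disjoint cliques $C_1,\dots,C_q$ with $N$ nodes each, and a further clique $\{u_1,\dots,u_q\}$. Join $u_i$ to all of $C_i$. Finally add a set $X$ of $p$ nodes adjacent to all other nodes.

A disconnecting set contains $X$. If it contains $j$ of the nodes $u_i$, it leaves at most $\min\{j+1,q\}$ components. Since

$$\frac{p+j}{\min\{j+1,q\}}\ge\frac{p+q-1}{q}=\frac{3p}{2p+1},$$

the graph is $\alpha$-tough for large $p$.

Give weight $2$ to the nodes of $X$, weight $1$ to each $u_i$, and weight $-(2-1/q)/N$ to every other node. The total is $0$. A connected set of $k+1:=N+p+q+1$ nodes meets two of the cliques $C_i$. It therefore contains a node of $X$ or two of the nodes $u_i$. Its weight is at least

$$2-\Big(2-\frac1q\Big)\frac{N+p+q+1}{N},$$

which is positive for large $N$. $\square$

Three questions remain open. We have no exact characterization of the cycle property for nodes, comparable to Theorem 4.1. We do not know whether $w(E)$ in Theorem 4.2 can be replaced by $\min\{\sum_ew_ex_e:x\in Q(G)\}$, which would be a nested form of Theorem 5.2. Nor do we know whether one point of $P_k$ can always satisfy the conclusions of Theorems 5.1 and 5.2 together.
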